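# A Residual for the Haar Distribution That Serves in Every Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Gamma$ be Haar distributed on the orthogonal group $\mathcal O_p$. The decomposition of Eaton and Muirhead extracts from $\Gamma$ a residual matrix that is Haar on $\mathcal O_{p-2}$ and independent of the first row and first column. We ask for a single residual that is independent of whichever row and column are chosen, in whichever orthonormal bases. For $p\ge6$ we construct one that is Haar on $\mathcal O_{p-4}$ and smooth on an open set of probability one. More generally, for $p\ge 2k+2$ there is such a residual in $\mathcal O_{p-2k}$ that is independent of any selection of rows and columns, $k$ in all. The same holds for the rotation groups $\mathcal{SO}_p$, where we also prove two converses. If $k<p\le 2k+1$, only constants have this independence property. If $k\le p-2$, a Haar residual of the full size $p-k$ that has the property and is differentiable somewhere exists only for $k=1$ and $p=4$ or $8$.

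## 1. Introduction and Summary

This paper concerns the part of a Haar distributed orthogonal matrix about which a few rows and columns give no information. Suppose $\Gamma$ is Haar on $\mathcal O_p$, and partition it so that the block $\Gamma_{11}$ is $1\times1$. Eaton and Muirhead (2008) show that

$$\Gamma_{22}=h_1\begin{pmatrix}-\Gamma_{11}&0\\0&\Delta\end{pmatrix}h_2', \tag{1.1}$$

where the orthogonal matrices $h_1,h_2$ are computed from the first column and first row. The *residual* $\Delta$ is Haar on $\mathcal O_{p-2}$ and independent of that row and column. With their choice of $h_1,h_2$, it is a smooth function of $\Gamma$ outside a closed null set. Residuals also occur in Diaconis and Shahshahani (1987) and Neretin (2002). In each case the rows or columns are named first, and the residual is built to suit them.

We ask whether the order can be reversed. Can the residual be fixed first, so that it is independent of any row and column named afterwards, in any bases? If so, how large can it be?

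To make this precise, it is convenient to set the determinant aside. Unless stated otherwise, $\Gamma$ is Haar on $\mathcal{SO}_p$, and $1\le k\le p-1$. An *$a$-frame* is a $p\times a$ matrix with orthonormal columns. A *cross of order $k$* is a pair

$$(\Gamma X,\ \Gamma'Y), \tag{1.2}$$

where $X$ is a fixed $a$-frame, $Y$ is a fixed $b$-frame, $a,b\ge0$ and $a+b=k$. Up to a change of coordinates, it consists of $a$ columns and $b$ rows of $\Gamma$ in some pair of orthonormal bases. The case in (1.1) is $a=b=1$.

Call a statistic $T(\Gamma)$, with values in a Polish space, *$k$-resilient* if it is independent of each cross of order $k$. By Proposition 2.1, it is equivalent to require this for just one splitting $k=a+b$. "Smooth" will mean $C^\infty$.

**Theorem 1.1:** Let $p\ge2k+2$. There are a Borel map $\Delta:\mathcal{SO}_p\to\mathcal{SO}_{p-2k}$ and an open set $\Omega\subseteq\mathcal{SO}_p$ of probability one such that

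(i) $\Delta(\Gamma)$ is Haar on $\mathcal{SO}_{p-2k}$;

(ii) $\Delta(\Gamma)$ is $k$-resilient;

(iii) $\Delta$ is smooth on $\Omega$, and for every $k$-frame $V$ the map $G\mapsto(\Delta(G),GV)$ is a submersion from $\Omega$ to the product of $\mathcal{SO}_{p-2k}$ and the manifold of $k$-frames.

The same statement holds with $\mathcal O$ in place of $\mathcal{SO}$.

Thus, by accepting $\mathcal O_{p-4}$ in place of $\mathcal O_{p-2}$, one obtains a residual that serves for all choices of a row and a column. Smoothness is what gives the size of the residual a meaning, since a Borel map can turn any nonatomic distribution into the Haar distribution of any size.

The next two results limit what is possible on the rotation group. The first shows that the range of $p$ in Theorem 1.1 is exact.

**Theorem 1.2:** If $p\le2k+1$, every $k$-resilient statistic on $\mathcal{SO}_p$ is almost surely constant.

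**Theorem 1.3:** Let $k\le p-2$. A $k$-resilient, Haar distributed statistic $\Delta:\mathcal{SO}_p\to\mathcal{SO}_{p-k}$ that is differentiable at one or more points exists if and only if $k=1$ and $p\in\{4,8\}$.

For $k=1$ and $p\ge4$, Theorems 1.1 and 1.3 determine the largest Haar residual that is smooth on an open set of probability one. Its size is $p-1$ for $p=4,8$, and $p-2$ otherwise. For each $k$, Proposition 4.1 shows that, for infinitely many $p$, no statistic of larger dimension than ours can satisfy (iii). For $k\ge2$ we do not determine the largest size for general $p$.

The word "resilient" comes from Chor et al. (1985), who studied functions of a bit string that are independent of any $k$ of the bits. Measurable constructions that preserve finitely many marginals appear in Gutmann, Kemperman, Reeds and Shepp (1991); here there is a continuum of marginals. The classical examples in our setting come from subgroups. If a closed subgroup $H$ is transitive on $k$-frames, the coset $\Gamma H$ is $k$-resilient. For $k=1$ and even $p$, the unitary subgroup gives a statistic of dimension $p(p-2)/4$. For $k=2$ there are the exceptional subgroups $G_2\subset\mathcal{SO}_7$ and $\mathrm{Spin}_7\subset\mathcal{SO}_8$. Theorem 1.1 needs no subgroup, and it gives up fewer than $2kp$ of the $p(p-1)/2$ dimensions.

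Section 2 expresses resilience through averages over cosets, proves Theorem 1.2, and changes coordinates so that the cosets become affine planes. Section 3 proves Theorem 1.1. We start with a randomized statistic and remove the randomization on one ball at a time, using rapid oscillations that no coset detects. This strategy is borrowed from convex integration, as in De Lellis and Székelyhidi (2009). The additional step here is to move the error exactly outside each ball, so that the statistic need never be altered there again. The construction has infinitely many steps and does not give a closed formula. Section 4 treats larger residuals, and the Appendix contains the technical results.

## 2. Averages over Cosets

For a $k$-frame $V$, let $\mathcal H_V\cong\mathcal{SO}_{p-k}$ be the group of rotations fixing the columns of $V$. A set

$$G_0\mathcal H_V=\{G\in\mathcal{SO}_p\mid GV=G_0V\}$$

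is called a *$k$-coset*. It carries a uniform distribution, the translate of the Haar distribution on $\mathcal H_V$.

We first recall why conditioning on a cross produces such a distribution. Given $\Gamma X$, we may write $\Gamma=G_0h$, with $G_0$ fixed and $h$ Haar on $\mathcal H_X$. Conditioning further on $\Gamma'Y=h'G_0'Y$ makes $h$ uniform on a coset of the subgroup of $\mathcal H_X$ that fixes the observed value of $\Gamma'Y$. The matrix $(X,\Gamma'Y)$ has rank $k$ almost surely. Writing $\mathcal L$ for distribution, we conclude that

$$\mathcal L(\Gamma\mid\Gamma X,\Gamma'Y)\text{ is uniform on }\Gamma\mathcal H_V, \tag{2.1}$$

where $V$ is a $k$-frame with the same column space as $(X,\Gamma'Y)$.

**Proposition 2.1:** For $a+b=k$, consider the set of $f\in L^2(\mathcal{SO}_p)$ such that

$$E[f(\Gamma)\mid\Gamma X,\Gamma'Y]=0$$

for all $a$-frames $X$ and $b$-frames $Y$. This set is a closed subspace $\mathcal N_k$, invariant under left and right translations, and it depends only on $k$. A continuous function belongs to $\mathcal N_k$ if and only if it has mean zero on every $k$-coset.

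**Proof:** The set is a closed subspace because conditional expectations are bounded linear operators. It is translation invariant because each cross of $g\Gamma h$ is an invertible function of a cross of $\Gamma$ with the same $a$ and $b$. Convolution with an approximate identity therefore shows that its continuous members are dense in it. So it suffices to prove the last assertion for each pair $(a,b)$.

Sufficiency follows from (2.1). For necessity, note that the mean of a continuous $f$ over the coset in (2.1) is continuous in $\Gamma$ wherever $(X,\Gamma'Y)$ has rank $k$. If this mean vanishes almost surely, it vanishes at every such point. Given $G_0$ and a $k$-frame $V=(X,X_1)$, take $Y=G_0X_1$ and evaluate at $G_0$. This gives mean zero on $G_0\mathcal H_V$. ∎

Thus $T$ is $k$-resilient exactly when $\varphi(T)-E\varphi(T)\in\mathcal N_k$ for all bounded Borel $\varphi$.

**Proof of Theorem 1.2:** We show that $\mathcal N_k=\{0\}$. The method is standard for Radon transforms; compare Goodey, Howard and Reeder (1996).

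If $\mathcal N_k\neq\{0\}$, the Peter–Weyl theorem shows that it contains all matrix coefficients of some irreducible unitary representation $\pi$. The highest weight $(\lambda_1,\dots,\lambda_r)$ of $\pi$ has $r=\lfloor p/2\rfloor\le k$ coordinates. By the interlacing branching rule (Goodman and Wallach (2009, Section 8.1)), the restriction to $\mathcal{SO}_{p-1}$ contains the representation with highest weight $(\lambda_2,\dots,|\lambda_r|)$, padded with a zero if necessary. After $k$ restrictions we reach the trivial representation.

Hence $\pi$ has a unit vector $v$ fixed by some $\mathcal H_V$. The coefficient $f(G)=\langle\pi(G)v,v\rangle$ is a continuous function of $GV$, and it lies in $\mathcal N_k$. It must therefore vanish, which contradicts $f(I)=1$. ∎

For the rest of this section and in Section 3, assume $p\ge2k+2$. Let $\mathcal A$ be the space of real skew-symmetric $p\times p$ matrices, with the trace inner product. The Cayley map

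$$g(A)=(I-A)(I+A)^{-1}=2(I+A)^{-1}-I$$

is a diffeomorphism of $\mathcal A$ onto an open subset of $\mathcal{SO}_p$ of probability one. We use it to regard functions on $\mathcal A$ as functions on $\mathcal{SO}_p$, extended by zero. For a $k$-frame $W$, put

$$\mathcal A_W=\{A\in\mathcal A\mid AW=0\},\qquad\text{and let}\qquad \rho(A)=\det(I+A)^{-(p-k-1)}.$$

Call a continuous, compactly supported function on $\mathcal A$ *invisible* if its Lebesgue integral over every plane $A_0+\mathcal A_W$ is zero.

**Proposition 2.2:** If $\rho f$ is invisible, then $f\in\mathcal N_k$.

**Proof:** By Proposition 2.1, we need only consider a $k$-coset containing some point $g(A_0)$. The equation $g(A)V=g(A_0)V$ is equivalent to

$$(A-A_0)(I+A_0)^{-1}V=0.$$

In Cayley coordinates the coset is therefore $A_0+\mathcal A_W$, where $W$ has the same column space as $(I+A_0)^{-1}V$.

Complete $W$ to an orthogonal matrix $(W,N)$. Parametrize the plane by $A=A_0+NBN'$, with $B$ skew-symmetric of order $m=p-k$. Then

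$$g^{-1}dg=-2Z\,(dB)\,Z',\qquad Z=(I-A)^{-1}N.$$

The linear map $B\mapsto ZBZ'$ multiplies volume by $\det(Z'Z)^{(m-1)/2}$. Put $\Sigma=I-A^2$. Jacobi's identity for complementary minors gives

$$\det(Z'Z)=\det(N'\Sigma^{-1}N)=\frac{\det(W'\Sigma W)}{\det\Sigma}=\frac{\det\big(I+(AW)'AW\big)}{\det(I+A)^2}.$$

The numerator is constant on the plane. The uniform distribution on the coset is its normalized Riemannian volume, so its density on the plane is proportional to $\rho$. Hence $f$ has mean zero on the coset. ∎

Invisible functions can be produced by a differential operator. For $\xi\in\mathcal A$, let $P(\xi)$ be the sum of the principal minors of order $2k+2$. If the nonzero eigenvalues of $\xi$ are $\pm i\sigma_j$, then $P(\xi)$ is the elementary symmetric function of degree $k+1$ in the $\sigma_j^2$. Thus

$$P(\xi)\ge0,\qquad P(\xi)=0\iff\operatorname{rank}\xi\le2k. \tag{2.2}$$

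Let $\mathsf P=P(-i\nabla)$. This operator has real constant coefficients, since $P$ is homogeneous of even degree. Operators of this Pfaffian type are familiar in integral geometry; see Gonzalez and Kakehi (2003).

**Proposition 2.3:** The polynomial $P$ vanishes on $\mathcal A_W^\perp$ for every $k$-frame $W$. If $\Phi$ is smooth and compactly supported, then $\mathsf P\Phi$ is invisible.

**Proof:** If $\xi\perp\mathcal A_W$, then $N'\xi N=0$. So $\xi=WW'\xi+NN'\xi WW'$ has rank at most $2k$, and $P(\xi)=0$.

Now integrate $\mathsf P\Phi$ over the planes parallel to $\mathcal A_W$. The result is a smooth, compactly supported function on $\mathcal A_W^\perp$. Its Fourier transform is the restriction of $P\widehat\Phi$ to $\mathcal A_W^\perp$, which is zero. ∎

## 3. Construction of the Residual

Put $c=\binom{p-2k}{2}$, the dimension of $\mathcal{SO}_{p-2k}$, and let $\mathbb T=R^c/\mathbb Z^c$. We first construct a resilient statistic that is uniform on $\mathbb T$.

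A randomized statistic is described by a Markov kernel $\kappa(A,dt)$ from $\mathcal A$ to $\mathbb T$. Call $\kappa$ *balanced* if

$$A\mapsto\int\varphi(t)\,\kappa(A,dt)$$

belongs to $\mathcal N_k$ for every smooth $\varphi$ with $\int_{\mathbb T}\varphi(t)\,dt=0$. Call $\kappa$ *regular* on an open set $U$ if it has a smooth, strictly positive density $\kappa(A,t)$ on $U\times\mathbb T$. The kernel with density $1$ is balanced and regular everywhere.

The next result removes the randomization on one ball.

**Proposition 3.1:** Let $B_1\subset B_2\subset B_3$ be concentric closed balls in $\mathcal A$ with radii $r,2r,3r$. Suppose $\kappa$ is balanced, and is regular on an open set $U\supset B_3$. Then there is a balanced kernel $\tilde\kappa$ such that

(i) $\tilde\kappa=\kappa$ outside $B_3$;

(ii) $\tilde\kappa$ is regular on $U\setminus B_1$;

(iii) for $A\in B_1$, $\tilde\kappa(A,\cdot)$ is the point mass at $T(A)$, where $T$ is smooth and $dT_A$ maps every $\mathcal A_W$ onto $R^c$.

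**Proof:** *Step 1: the statistic on $B_1$.* For $A\in U$, let $\kappa_j$ be the conditional density of $t_j$ given $t_1,\dots,t_{j-1}$ under $\kappa(A,\cdot)$. Following Rosenblatt (1952), set

$$\Theta_j(A,t)=\int_0^{t_j}\kappa_j(A,\tau\mid t_1,\dots,t_{j-1})\,d\tau .$$

The map $\Theta:U\times R^c\to R^c$ is smooth and commutes with integer translations of $t$. For each $A$ it induces a diffeomorphism $\Theta_A$ of $\mathbb T$, with Jacobian $\kappa(A,t)$.

By Proposition A.3, there are $\xi_1,\dots,\xi_c\in\mathcal A$ with $P(\sum u_i\xi_i)>0$ for every real $u\ne0$. Write $LA=(\langle\xi_i,A\rangle)_{i\le c}$ and $|u|=\sum|u_i|$. For a parameter $\lambda\ge1$, define

$$T(A)=\Theta_A^{-1}(\lambda LA\bmod\mathbb Z^c),\qquad \phi_{u,t}(A)=2\pi u\cdot\big(LA-\lambda^{-1}\Theta(A,t)\big).$$

By compactness there is a $c_0>0$ such that, for all large $\lambda$,

$$P(\nabla\phi_{u,t}(A))\ge c_0\qquad(A\in B_3,\ |u|=1,\ t\in[0,1]^c). \tag{3.1}$$

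Differentiating the definition of $T$ gives $(\partial_t\Theta)\,dT=\lambda L-\partial_A\Theta$. By (3.1) and Proposition 2.3, no nontrivial combination of the components of the right side vanishes on $\mathcal A_W$. This gives the surjectivity in (iii).

*Step 2: joining $T$ to $\kappa$.* Choose a smooth $s:\mathcal A\to[0,1]$, supported in $B_2$, with $\{s=1\}=B_1$. Let $\kappa^*$ be the point mass at $T(A)$ on $B_1$, and let it equal $\kappa$ outside $U$. On $U\setminus B_1$, give it the density

$$\kappa^*(A,t)=\kappa(A,t)\sum_{n\in\mathbb Z^c}s(A)^{|n|}e^{2\pi i n\cdot(\lambda LA-\Theta(A,t))}, \tag{3.2}$$

where the term $n=0$ is $1$. The sum is a product of Poisson kernels, so it is smooth and strictly positive where $s<1$. The substitution $\theta=\Theta_A(t)$ shows that (3.2) integrates to one. Also $\kappa^*=\kappa$ outside $B_2$. Thus $\kappa^*$ has properties (i)–(iii), but it need not be balanced.

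For $n\ne0$, define a smooth function supported in $B_2\times\mathbb T$ by

$$h_n(A,t)=\rho(A)\kappa(A,t)s(A)^{|n|}e^{2\pi i n\cdot(\lambda LA-\Theta(A,t))}.$$

The same substitution gives $\int h_n(A,t)\,dt=0$. For smooth $\varphi$, put $g_n(A)=\int\varphi(t)h_n(A,t)\,dt$. We claim that

$$\rho(A)\int\varphi(t)\,(\kappa^*-\kappa)(A,dt)=\sum_{n\ne0}g_n(A), \tag{3.3}$$

with uniform convergence on $\mathcal A$. Indeed, $\int\varphi\,\kappa\,e^{-2\pi in\cdot\Theta}dt$ is the $n$th Fourier coefficient of $\varphi\circ\Theta_A^{-1}$. It decays faster than any power of $|n|$, uniformly for $A\in B_2$. Equation (3.3) now follows from (3.2) off $B_1$, and from Fourier inversion on $B_1$.

*Step 3: the correction.* Let $\mathsf R$ be the operator of Proposition A.1. It replaces a function supported in $B_2$ by one supported in $B_3\setminus B_2$, and the difference is invisible. Define

$$e(\cdot,t)=\sum_{n\ne0}\mathsf R\big(h_n(\cdot,t)\big). \tag{3.4}$$

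To estimate this series, put $\Lambda=\lambda|n|$ and $u=n/|n|$. For each multi-index $\beta$,

$$\partial_t^\beta h_n=|n|^{|\beta|}\,a\,e^{i\Lambda\phi_{u,t}}.$$

Here $a$ is $s^{|n|}$ times a function each of whose $A$-derivatives is bounded on $B_2$, uniformly in $n$, $t$ and $\lambda$. By Proposition A.2, $|\partial_A^\alpha a|\le C_\alpha\Lambda^{|\alpha|/2}$. Each derivative of $\phi_{u,t}$ is also uniformly bounded. So (3.1) and Proposition A.1 give, for all $j$ and $M$,

$$\big\|\mathsf R\big(\partial_t^\beta h_n(\cdot,t)\big)\big\|_{C^j}\le C_{j,M,\beta}\,|n|^{|\beta|}(\lambda|n|)^{-M}. \tag{3.5}$$

Being linear and continuous, $\mathsf R$ commutes with differentiation and integration in $t$. Hence $e$ is smooth, $\int e(A,t)\,dt=0$, and $\sup|e|\to0$ as $\lambda\to\infty$. It is real because $h_{-n}=\overline{h_n}$.

Set

$$\tilde\kappa(A,dt)=\kappa^*(A,dt)-\rho(A)^{-1}e(A,t)\,dt.$$

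On the support of $e$ we have $\kappa^*=\kappa$, and $\rho\kappa$ has a positive minimum on $B_3\times\mathbb T$ that does not depend on $\lambda$. For large $\lambda$, therefore, $\tilde\kappa$ is a Markov kernel satisfying (i)–(iii).

Finally, (3.3) and (3.4) give

$$\rho\int\varphi\,d(\tilde\kappa-\kappa)=\sum_{n\neq0}(g_n-\mathsf Rg_n).$$

The right side is a uniformly convergent sum of invisible functions supported in $B_3$, so it is invisible. By Proposition 2.2, $\int\varphi\,d(\tilde\kappa-\kappa)\in\mathcal N_k$. Hence $\tilde\kappa$ is balanced. ∎

**Proof of Theorem 1.1:** Let $\mu$ be the Haar distribution in Cayley coordinates, and put $D=\dim\mathcal A$. The density of $\mu$ is continuous and positive. Start with $\kappa^{(0)}\equiv1$ and $U_0=\mathcal A$.

Suppose $\kappa^{(j)}$ is balanced, and is regular on the open set $U_j$. By the Vitali covering theorem, $U_j$ contains finitely many disjoint closed balls of total measure at least $\mu(U_j)/2$, on each of which the density of $\mu$ varies by a factor of at most two. Apply Proposition 3.1 to each in turn, taking it as $B_3$. Let $\kappa^{(j+1)}$ be the resulting kernel, and obtain $U_{j+1}$ by removing the corresponding balls $B_1$ from $U_j$. Then

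$$\mu(U_{j+1})\le\big(1-\tfrac14\,3^{-D}\big)\mu(U_j).$$

The kernel is never changed on a ball that has already been removed. The interiors of the removed balls thus form an open set $\Omega_0$ of probability one, on which we have defined a smooth map $T$ into $\mathbb T$.

If $\varphi$ is smooth with integral zero, the functions $\int\varphi\,d\kappa^{(j)}\in\mathcal N_k$ converge boundedly and almost everywhere to $\varphi(T)$. Hence $\varphi(T)\in\mathcal N_k$. Taking $\varphi$ to run through the nontrivial characters of $\mathbb T$, we find that the conditional distribution of $T$ given any cross of order $k$ is uniform. So $T$ is uniform and $k$-resilient.

In Cayley coordinates, the fibres of the submersion $G\mapsto GV$ have tangent spaces of the form $\mathcal A_W$. By Proposition 3.1(iii), $G\mapsto(T(G),GV)$ is a submersion on $\Omega_0$.

Hurwitz's Euler angles parametrize an open subset of $\mathcal{SO}_{p-2k}$ of probability one by an open box. Under the Haar distribution the angles are independent, with smooth positive densities; see Diaconis and Forrester (2017). Their quantile functions give a diffeomorphism $Q$ from $(0,1)^c$ onto this subset that carries the uniform distribution to the Haar distribution. Put

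$$\Omega=\{G\in\Omega_0\mid T(G)\in(0,1)^c\}.$$

Let $\Delta=Q\circ T$ on $\Omega$, and $\Delta=I$ elsewhere. Then (i)–(iii) hold.

Now let $\Gamma$ be Haar on $\mathcal O_p$. Write $\Gamma=\Gamma_0J$, where $J=\operatorname{diag}(\det\Gamma,1,\dots,1)$. The matrix $\Gamma_0$ is Haar on $\mathcal{SO}_p$ and independent of $J$. Given $J$, a cross of $\Gamma$ is a function of a cross of $\Gamma_0$. Hence $\Delta(\Gamma_0)$ is independent of the pair formed by $\det\Gamma$ and that cross of $\Gamma$. The argument for (2.1) shows that, given the cross, $\Gamma$ is uniform on a coset of a copy of $\mathcal O_{p-k}$. So $\det\Gamma$ is independent of the cross as well. The $(p-2k)\times(p-2k)$ matrix $\Delta(\Gamma_0)\operatorname{diag}(\det\Gamma,1,\dots,1)$ therefore has all the required properties. ∎

Conditioning on the residual decomposes the Haar distribution into low-dimensional pieces that no cross can tell apart.

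**Corollary 3.2:** Let $p\ge2k+2$. For almost every $\delta$, the distribution $\mathcal L(\Gamma\mid\Delta=\delta)$ is concentrated on a smooth submanifold of dimension $k(2p-2k-1)$, not necessarily closed or connected. Under this distribution, every cross of order $k$ has the same law as under the Haar distribution.

**Proof:** The submanifold is $\Omega\cap\Delta^{-1}(\delta)$, of dimension $\binom p2-\binom{p-2k}2$. For fixed $X,Y$ and continuous $\psi$, the conditional and unconditional means of $\psi(\Gamma X,\Gamma'Y)$ agree for almost every $\delta$. Discard one null set for a countable dense family of triples $(X,Y,\psi)$, and extend to all triples by continuity. ∎

For $k=2$ the pieces have dimension $4p-10$, and each obeys Eaton and Muirhead's description of the first row and column in all bases. They are continuous counterparts of the $k$-wise uniform sets of permutations of Kuperberg, Lovett and Peled (2017). Approximate uniformity on $k$-frames, for Kac's walk, is studied by Pillai, Smith and Vaikuntanathan (2026).

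## 4. Larger Residuals

In this section we identify the tangent space of $\mathcal{SO}_p$ at $G_0$ with $\mathcal A=\Lambda^2R^p$, through $A\mapsto G_0A$. The differential of $G\mapsto GV$ then has kernel $\mathcal A_V=\Lambda^2(V^\perp)$.

**Proof of Theorem 1.3:** First let $k=1$ and $p=4$ or $8$. Identify $R^p$ with the quaternions or the octonions, and let $M_u\in\mathcal{SO}_p$ be left multiplication by the unit vector $u$. Put $u=\Gamma1$ and $\Delta=M_u^{-1}\Gamma$. By (2.1), $\Delta$ is Haar on the stabilizer $\mathcal{SO}_{p-1}$ of $1$ and independent of $u$. For a unit vector $x$ we have $\Gamma x=u(\Delta x)$. Right multiplication by a unit vector is orthogonal, so $\Gamma x$ is uniform given $\Delta$. Thus the smooth statistic $\Delta$ is $1$-resilient.

Conversely, suppose $\Delta$ has the stated properties and is differentiable at $G_0$. Put $m=p-k\ge2$. For each $k$-frame $V$, the map

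$$F_V(G)=(\Delta(G),GV)$$

takes values in a manifold of dimension $D=\binom p2$. By resilience, $F_V(\Gamma)$ has a constant density there. If $dF_V$ were singular at $G_0$, then $F_V$ would map the ball of radius $r$ about $G_0$ into a set of volume $o(r^D)$. This is impossible, because the ball has probability of order $r^D$.

Consequently the fixed linear map $d\Delta_{G_0}$ restricts to an isomorphism on $\Lambda^2\eta$ for every $m$-dimensional subspace $\eta\subset R^p$. In particular, these spaces form a trivial vector bundle over the Grassmannian.

Let $\eta$ range over the hyperplanes of a fixed $R^{m+1}$, and let $\ell$ be the normal line to $\eta$ in $R^{m+1}$. The kernel of $d\Delta_{G_0}$ in $\Lambda^2R^{m+1}$ is complementary to each $\Lambda^2\eta$. It therefore trivializes the bundle with fibres

$$\Lambda^2R^{m+1}/\Lambda^2\eta\cong\ell\otimes\eta\cong\operatorname{Hom}(\ell,\eta).$$

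This is the tangent bundle of the projective space $RP^m$. Hence the $m$-sphere is parallelizable. By Bott and Milnor (1958) and Kervaire (1958), $m=3$ or $7$.

If $k\ge2$, we can also take $\eta=R^{m-1}\oplus\ell$, with $\ell$ ranging over the lines in a copy of $R^3$ orthogonal to $R^{m-1}$. Over this $RP^2$, the bundle $\Lambda^2\eta$ is the sum of a trivial bundle and $m-1$ copies of the tautological line bundle. Its second Stiefel–Whitney class is $\binom{m-1}{2}$ times the generator of $H^2(RP^2;\mathbb Z/2)$. For $m=3$ and $7$ this coefficient is $1$ and $15$, which contradicts triviality. So $k=1$ and $p\in\{4,8\}$. ∎

The submersion property in Theorem 1.1(iii) says that the residual and $GV$ can be used together as part of a coordinate system. If it is required, the dimension in Theorem 1.1 is the best possible for infinitely many $p$. The proof uses the odd-degree method of Falikman, Friedland and Loewy (2002).

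**Proposition 4.1:** Suppose $p\ge2k+2$ and $p=2^q+k$, where $2^q\ge2k$. Let $T$ map $\mathcal{SO}_p$ into a manifold of dimension $d$. If there is a point at which $G\mapsto(T(G),GV)$ has a surjective differential for every $k$-frame $V$, then $d\le\binom{p-2k}2$.

**Proof:** The gradients of the coordinates of $T$ span a $d$-dimensional subspace of $\mathcal A$. No nonzero element of it is orthogonal to any $\mathcal A_V$. A skew-symmetric matrix of rank at most $2k$ has the form $\sum_{i\le k}(u_iv_i'-v_iu_i')$, and it is orthogonal to $\mathcal A_V$ when the column space of $V$ contains the $v_i$. So the subspace contains no nonzero matrix of rank at most $2k$.

The complex skew-symmetric matrices of rank at most $2k$ define a projective variety of codimension $\binom{p-2k}2$ and degree

$$\det(C_{p-i-j})_{1\le i,j\le k},$$

where $C_n$ is the $n$th Catalan number (Herzog and Trung (1992); for this form see Jonsson and Welker (2007)). Now $C_n$ is odd exactly when $n+1$ is a power of two. Under our hypothesis, the odd entries are exactly those with $i+j=k+1$. The degree is therefore odd.

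Nonreal intersection points occur in conjugate pairs, so a generic real subspace of dimension $\binom{p-2k}2+1$ contains a nonzero real matrix of rank at most $2k$. By compactness of the unit sphere, so does every such subspace. ∎

Some restriction on $p$ is needed here. For $p=7$ and $k=2$, the coset $\Gamma G_2$ satisfies the submersion condition and has dimension $7$.

## Appendix

Section A.1 supplies the estimates used in Step 3 of Proposition 3.1. Section A.2 supplies the matrices $\xi_i$ used in Step 1.

**Section A.1:** Let $B_2\subset B_3$ be as in Proposition 3.1.

**Proposition A.1:** There is a linear operator $\mathsf R$, continuous in the $C^\infty$ topology and commuting with complex conjugation, that takes smooth functions supported in $B_2$ to smooth functions supported in a fixed compact subset of $B_3\setminus B_2$. It has the following properties.

(i) $h-\mathsf Rh$ is invisible.

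(ii) Let $\Lambda\ge1$, let $\phi$ be real and smooth near $B_2$, and let $a$ be smooth and supported in $B_2$. Suppose that on $B_2$, for all $\alpha$,

$$P(\nabla\phi)\ge c_0>0,\qquad|\partial^\alpha\nabla\phi|\le C_\alpha,\qquad|\partial^\alpha a|\le C_\alpha\Lambda^{|\alpha|/2}.$$

Then $\|\mathsf R(ae^{i\Lambda\phi})\|_{C^j}\le C\Lambda^{-M}$ for all $j$ and $M$. The constant $C$ depends only on $j$, $M$, $c_0$, the $C_\alpha$ and $\mathsf R$.

**Proof:** By the Malgrange–Ehrenpreis theorem, every nonzero differential operator with constant coefficients has a fundamental solution (Hörmander (1983, Theorem 7.3.10)). Let $E$ be one for $\mathsf P$. Taking its real part, we may assume it is real. Choose a real smooth $\chi$, supported in $B_3$ and equal to one near $B_2$, and set

$$\mathsf Rh=h-\mathsf P\big(\chi\,(E*h)\big).$$

Since $\mathsf P(E*h)=h$, this vanishes on the interior of $\{\chi=1\}$. That proves the assertion about supports. Proposition 2.3 gives (i).

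The distribution $E$ has some finite order on a neighbourhood of $B_3-B_2$. Hence, for some integer $\nu$ and all $j$,

$$\|\mathsf Rh\|_{C^j}\le C_j\|h\|_{C^{j+\nu}}. \tag{A.1}$$

If $\Phi$ is smooth and supported in $B_2$, then $E*\mathsf P\Phi=\Phi=\chi\Phi$. Therefore

$$\mathsf R(\mathsf P\Phi)=0. \tag{A.2}$$

For (ii), put $l=2k+2$. The product rule gives

$$\Lambda^{-l}e^{-i\Lambda\phi}\,\mathsf P(be^{i\Lambda\phi})=P(\nabla\phi)\,b+\sum_{r=1}^{l}\Lambda^{-r}Q_rb,$$

where $Q_r$ is a differential operator of order at most $r$ whose coefficients are polynomials in $\nabla\phi$ and its derivatives. Take $b=a/P(\nabla\phi)$. By (A.2),

$$\mathsf R(ae^{i\Lambda\phi})=\mathsf R(a_1e^{i\Lambda\phi}),\qquad a_1=-\sum_{r=1}^l\Lambda^{-r}Q_r\big(a/P(\nabla\phi)\big).$$

The function $a_1$ is supported in $B_2$. The $\alpha$th derivative of its $r$th term is $O(\Lambda^{-r+(r+|\alpha|)/2})$. So $\Lambda^{1/2}a_1$ satisfies the hypothesis on $a$, with new constants.

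After $n$ repetitions we have $\mathsf R(ae^{i\Lambda\phi})=\mathsf R(a_ne^{i\Lambda\phi})$, where

$$\|a_ne^{i\Lambda\phi}\|_{C^{j+\nu}}=O(\Lambda^{j+\nu-n/2}).$$

Take $n\ge2(j+\nu+M)$ and apply (A.1). ∎

**Proposition A.2:** If $s:\mathcal A\to[0,1]$ is smooth and compactly supported, then $|\partial^\alpha(s^n)|\le C_\alpha n^{|\alpha|/2}$ for all integers $n\ge1$.

**Proof:** The function $1-s$ is nonnegative and has bounded second derivatives. Taylor's formula therefore gives $|\nabla s|^2\le C(1-s)$.

We may assume $n\ge2|\alpha|$. The derivative $\partial^\alpha(s^n)$ is a sum of a bounded number of terms

$$n(n-1)\cdots(n-j+1)\,s^{n-j}\,\partial^{\beta_1}s\cdots\partial^{\beta_j}s,$$

where the $\beta$'s are nonzero and add up to $\alpha$. If exactly $r$ of them have order one, then $|\alpha|\ge2j-r$. The absolute value of the term is at most

$$Cn^js^{n/2}(1-s)^{r/2}\le C'n^{j-r/2}\le C'n^{|\alpha|/2}.\qquad∎$$

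**Section A.2:** The construction below uses a standard Wronskian argument, of the kind applied to subspace designs by Guruswami and Kopparty (2016).

**Proposition A.3:** If $p\ge2k+2$, then $\mathcal A$ has a subspace of dimension $\binom{p-2k}2$ whose nonzero elements all have rank greater than $2k$. By (2.2), $P$ is positive at these elements.

**Proof:** Identify a matrix $\xi$ with the polynomial $q_\xi(x,y)=\sum\xi_{ij}x^{i-1}y^{j-1}$. Consider the polynomials

$$q_\xi(x,y)=(x-y)^{2k}q_B(x,y),$$

where $B$ is skew-symmetric of order $p-2k$. They are antisymmetric and have degree less than $p$ in each variable. So they define a subspace of $\mathcal A$ of the stated dimension.

Suppose such a $\xi$ has rank $r$, with $1\le r\le2k$. Write $q_\xi=\sum_{i=1}^rf_i(x)g_i(y)$, with the polynomials $f_i$ linearly independent. Differentiating in $x$ and setting $y=x$ gives

$$\sum_{i=1}^rf_i^{(j)}(x)\,g_i(x)=0,\qquad j=0,\dots,r-1.$$

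The Wronskian of linearly independent real polynomials is not identically zero. Hence every $g_i$ vanishes, contrary to $r\ge1$. ∎
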